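# The Minimax Regret of the F-Measure in Adversarial Online Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

When positive labels are rare, a stream of predictions is usually scored by an F-measure or the Jaccard index. Known online guarantees for these metrics assume i.i.d. data. On adversarial sequences, ratio objectives do not in general admit vanishing regret, and the best possible guarantee has remained open. We determine the asymptotic minimax regret exactly for every F-measure and for the Jaccard index. It is approximately $0.1147$ for $F_1$ and $0.0922$ for Jaccard. A weighted vote attains this value against any $N$ hypotheses, up to $O(\sqrt{\log(NP)/P})$, where $P$ is the number of positive labels. Two hypotheses suffice for the lower bound. We also show that no constant fraction of the best score can be guaranteed, whereas its square can be for $F_1$. The proofs replace the ratio by cost-sensitive problems, one for each possible best-in-class value, and satisfy all of them at once.

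## 1. Introduction

Spam filters and fraud detectors face rare positives and data chosen by an opponent. The first difficulty is usually handled by scoring with an F-measure, and the second by no-regret learning. These remedies do not combine easily. No-regret algorithms control a sum over rounds, while an F-measure is a ratio of two sums, both affected by the learner.

Mannor and Shimkin (2008) studied such ratios as repeated games with variable stage duration. They showed that the best fixed action cannot always be matched, constructed strategies with weaker guarantees, and left open what the optimal guarantee is. Work on online F-measure optimization has instead assumed i.i.d. data (Busa-Fekete et al., 2015; Kotłowski et al., 2024). This leaves a basic question: *on an arbitrary sequence, how close can a learner come to the F-measure of the best hypothesis in hindsight?*

Our starting point is the batch analysis of Mao, Mohri and Zhong (2025). They show that optimizing a ratio over a hypothesis set is a cost-sensitive problem whose costs depend on the best-in-class value $\lambda^*$, and they locate $\lambda^*$ by search. Online, no search is possible, because the adversary can still move $\lambda^*$ after the predictions are made. We therefore keep one cost-sensitive problem for every candidate value, and determine how far these problems must be relaxed to have a common solution.

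**Contributions.** We give matching upper and lower bounds on the asymptotic regret for every F-measure and for the Jaccard index. The upper bound comes from an explicit algorithm and does not deteriorate with the number of negative labels. When the best score $M^*$ is small, we show that the best possible guarantee has order $(M^*)^2$. Our regret constant is also the exact cost of serving all subpopulations with one classifier.

**Related work.** The closest results are the attainable envelopes of Mannor and Shimkin (2008) and Bernstein and Shimkin (2015), which come without matching lower bounds. To our knowledge, neither the optimal additive guarantee nor the optimal multiplicative order was known for any F-measure. Appendix A gives further discussion and credits the tools we use.

**Structure of the paper.** Section 2 sets up the model. Section 3 states the main theorem and introduces *certificates*, our cost-sensitive reformulation. Section 4 constructs certificates, Section 5 turns them into an algorithm, and Section 6 gives the lower bounds.

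## 2. Preliminaries

**Metrics.** Labels and predictions lie in $\{0,1\}$. For fixed $\alpha,\beta\in(0,1]$, the score of a sequence of predictions is
$$M=\frac{\mathrm{TP}}{\mathrm{TP}+\alpha\,\mathrm{FP}+\beta\,\mathrm{FN}},$$
where TP, FP and FN count true positives, false positives and false negatives. The $F_b$-measure has $\alpha=1/(1+b^2)$ and $\beta=b^2/(1+b^2)$. The Jaccard index has $\alpha=\beta=1$. If there are $P\ge1$ positive labels, the denominator is at least $\beta P$.

**Online classification.** The learner knows the horizon $T$ and a set $\mathcal H$ of $N$ hypotheses. In round $i$, the adversary chooses $(x_i,y_i)$, possibly using the past. The learner sees $x_i$, draws a prediction $\hat y_i$, and then sees $y_i$. We write $\widehat M$ for the learner's final score and $M^*=\max_{h\in\mathcal H}M(h)$. The regret is $M^*-\widehat M$.

**Definition 2.1 (Attainable guarantee).** A non-decreasing function $\psi:[0,1]\to[0,1]$ is *attainable* if, for every finite $\mathcal H$, some learner satisfies, for every $c>0$,
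$$\lim_{T\to\infty}\ \sup_{\text{adversaries}}\ \Pr\big[P\ge cT\ \text{ and }\ \widehat M<\psi(M^*)-c\big]=0.$$
The *minimax regret* is the infimum of the $\varepsilon$ for which $\lambda\mapsto(\lambda-\varepsilon)_+$ is attainable.

The restriction $P\ge cT$ makes our lower bounds stronger. Our upper bounds need only $P\to\infty$.

## 3. Problem Formulation

### 3.1 Minimax Regret

Define
$$W(t)=(t+1)\Big(1+\frac{2\sqrt{\beta t}}{t-1}\Big),\qquad w=\min_{t>1}W(t),\qquad \varepsilon_\beta=\frac1w. \tag{1}$$

**Theorem 3.1.** *For all $\alpha,\beta\in(0,1]$, the minimax regret equals $\varepsilon_\beta$, and it is attained.*

The upper bound follows from Theorems 4.1 and 5.1, and the lower bound is Theorem 6.1. The value does not depend on $\alpha$.

| Metric | $F_{1/2}$ | $F_1$ | $F_2$ | Jaccard |
|---|---|---|---|---|
| $\beta$ | $1/5$ | $1/2$ | $4/5$ | $1$ |
| Minimax regret (rounded) | $0.1484$ | $0.1147$ | $0.0991$ | $0.0922$ |

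### 3.2 Cost-Sensitive Reformulation

For $a,y,\lambda\in[0,1]$, let
$$d(a,y)=ay+\alpha a(1-y)+\beta(1-a)y,\qquad g^\lambda(a,y)=ay-\lambda\, d(a,y).$$
Both functions are affine in $a$ and in $y$, and $|g^\lambda|\le d\le1$. For predictions $a_i$ with score $M$ and denominator $D$,
$$\sum_i g^\lambda(a_i,y_i)=(M-\lambda)D. \tag{2}$$
This is the identity behind the reformulation of Mao et al. (2025). It turns a guarantee $\psi$ into one implication for each $\lambda$: if some hypothesis has non-negative total gain $g^\lambda$, then the learner must have non-negative total gain $g^{\psi(\lambda)}$. We enforce each implication through a linear inequality with its own multiplier.

**Definition 3.2 (Certificate).** A *certificate* for $\psi$ is a pair of functions $p:[0,1]\to[0,1]$ and $s:[0,1]\to[0,S]$, with $S<\infty$, such that
$$g^{\psi(\lambda)}(p(\eta),\eta)\ \ge\ s(\lambda)\max_{a\in\{0,1\}}g^\lambda(a,\eta)\qquad\text{for all }\eta,\lambda\in[0,1]. \tag{3}$$

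Here $p(\eta)$ is the probability of predicting 1 when the label is 1 with probability $\eta$. It may not depend on $\lambda$.

## 4. Optimal Certificates

### 4.1 Additive Guarantee

Let $\Delta(\eta)=(1-\beta)\eta+\alpha(1-\eta)$, so that
$$g^\lambda(a,\eta)=a\,(\eta-\lambda\Delta(\eta))-\lambda\beta\eta. \tag{4}$$
We call $\eta/\Delta(\eta)\in[0,\infty]$ the *index* of $\eta$. Predicting 1 is optimal for $g^\lambda$ exactly when the index is at least $\lambda$. We describe $p$ in terms of the rescaled index $t=w\eta/\Delta(\eta)$. Set
$$L(t)=\Big(\frac{t-1}{t+1}\Big)^2,\qquad U(t)=\frac{4\beta t}{(w-1-t)^2}.$$
Informally, predicting 1 with probability below $L$ is unsafe if the best score later falls, and a probability above $U$ is unsafe if it later rises. By (1), $L\le U$ on $(1,w-1)$, with equality at a minimizer $t^*$ of $W$.

Let $t_1$ solve $t+1+2\sqrt{\beta t}=w$. Then $1<t^*<t_1<w-1$ and $U(t_1)=1$. Define
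$$p=\begin{cases}0,& t\le1,\\ L(t),& 1<t\le3\text{ and }t<t_1,\\ U(t),&3<t<t_1,\\ 1,&t\ge t_1.\end{cases} \tag{5}$$

**Theorem 4.1.** *The function $\psi(\lambda)=(\lambda-\varepsilon_\beta)_+$ has a certificate with $p$ given by (5) and $S=1+w/\beta$.*

Appendix B gives the multipliers and the proof.

### 4.2 Multiplicative Guarantee

An additive bound says nothing when $M^*\le\varepsilon_\beta$. A second certificate covers this range.

**Theorem 4.2.** *For $F_1$, the pair $p(\eta)=\eta$, $s(\lambda)=2\lambda$ is a certificate for $\psi(\lambda)=\lambda^2$.*

*Proof.* Here $g^\lambda(a,\eta)=a\eta-\lambda(a+\eta)/2$. For $a\in\{0,1\}$,
$$g^{\lambda^2}(\eta,\eta)-2\lambda\, g^\lambda(a,\eta)=(\eta-\lambda a)^2\ge0.\qquad\square$$

## 5. Algorithm for Adversarial Sequences

The learner does not know $\eta$ and need not estimate it. The algorithm uses only $\psi$ and $s$.

**Algorithm 1.** Let $B=S+1$. Keep a weight $V$ for each triple $(\rho,\lambda,h)$, where $\rho\in\{\frac12,\frac14,\dots\}$ with $\rho\ge T^{-1/2}$, $\lambda\in\{\rho,2\rho,\dots,1\}$, and $h\in\mathcal H$. Initially $V=\rho^2/N$. In round $i$:

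1. Predict $\hat y_i=1$ with probability
$$a_i=\min\Big\{1,\ \frac{\sum\rho V\,s(\lambda)\lambda\,h(x_i)}{\sum\rho V\,\psi(\lambda)}\Big\}.$$
The sums run over all triples, and $a_i=1$ if the denominator is zero.
2. After seeing $y_i$, multiply each weight by $1+\rho Z_i/B$, where
$$Z_i=s(\lambda)\,g^\lambda(h(x_i),y_i)-g^{\psi(\lambda)}(\hat y_i,y_i).$$

Each round takes $O(N\sqrt T)$ operations.

**Theorem 5.1.** *Let $\psi$ be 2-Lipschitz with $\psi(0)=0$, and suppose it has a certificate. For every adversary and every $\delta\in(0,1/e]$, with probability at least $1-\delta$, Algorithm 1 satisfies, whenever $P\ge1$,*
$$\widehat M\ \ge\ \psi(M^*)-\Big(10+\frac{S+1}{\beta}\Big)\sqrt{\frac{\ln(NP/\delta)}{P}}.$$

See Appendix C for the proof. In particular, $(\lambda-\varepsilon_\beta)_+$ is attainable, and so is $\lambda^2$ for $F_1$. Since $F_1/2\le M\le F_1/\min\{\alpha,\beta\}$, the guarantee $\frac12\min\{\alpha,\beta\}^2\lambda^2$ is attainable for every metric in the family.

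## 6. Lower Bounds

Both results below use two hypotheses on three inputs. They are proved in Appendix D.

**Theorem 6.1.** *There is a set $\mathcal H$ of size two such that, against every learner, some adversary achieves $P=\Omega(T)$ and $M^*-\widehat M\ge\varepsilon_\beta-o(1)$ with probability $1-o(1)$. If $\beta\ge1/2$, which includes $F_1$ and Jaccard, an oblivious adversary can force expected regret at least $\varepsilon_\beta-o(1)$.*

**Theorem 6.2.** *If $\psi$ is attainable and $\psi(\lambda_0)>0$ for some $\lambda_0<1$, then $\psi(\lambda)=O(\lambda^2)$ as $\lambda\to0$. In particular, no constant competitive ratio is attainable.*

The constant $\varepsilon_\beta$ also answers a batch question. Given a distribution and a set $G$ of inputs with $\Pr[x\in G,\,y=1]>0$, let $M_G$ be the metric computed from expected counts on $G$.

**Corollary 6.3.** *For every distribution, one randomized classifier $h$ satisfies $M_G(h)\ge\sup_{h'}M_G(h')-\varepsilon_\beta$ for all $G$ simultaneously. No smaller constant holds for all distributions.*

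## 7. Conclusion

We determined the minimax regret of all F-measures and the Jaccard index on adversarial sequences, and the optimal order of the guarantee at small scores. This settles the optimality question for these metrics, but not for arbitrary games with variable stage duration. We also leave open whether the lower-order term in Theorem 5.1 is optimal.

## Appendix A. Related Work

Linearizing a ratio at its optimal value is classical (Dinkelbach, 1967). Parambath et al. (2014) and Koyejo et al. (2014) reduced F-measure optimization to cost-sensitive classification. We follow the best-in-class form of Mao et al. (2025), which Mohri and Zhong (2026) extend to multi-label learning.

For i.i.d. streams, Busa-Fekete et al. (2015) learn the optimal threshold, and Kotłowski et al. (2024) prove regret bounds for smooth concave metrics; see also arXiv:2612.26310. Kar et al. (2014) analyze online learning with convex surrogates of non-decomposable metrics.

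Our lower bound follows a two-phase pattern familiar from impossibility results such as that of Mannor and Shimkin (2008). Passing from a response to each label distribution to an online guarantee is the principle of Blackwell (1956), applied to ratios by Bernstein and Shimkin (2015). Algorithm 1 combines weights on constraints, as in Lee et al. (2022), the product update of Cesa-Bianchi et al. (2007), and a mixture of learning rates, as in Koolen and van Erven (2015). The new ingredients are the certificates and their exact match with the lower bound.

Rothblum and Yona (2021) study which losses allow one predictor to be optimal on overlapping groups. Corollary 6.3 measures exactly how far our metrics are from having that property.

## Appendix B. Proof of Theorem 4.1

For $\lambda\le\varepsilon_\beta$, take $s=0$. Then (3) reads $p\eta\ge0$.

Now fix $\lambda>\varepsilon_\beta$. Write $z=w\lambda\in(1,w]$, so that $\psi=\psi(\lambda)=(z-1)/w$. Put $m=w/\beta$ and $\gamma=\sqrt\beta\le1$, and regard $p$ as a function of $t$. By construction, $p\le U$ on $(0,w-1)$ and $p\ge L$ on $(1,\infty)$. Define
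$$k=\sup_{0<t<z-1}\frac{p(t)(z-1-t)}{t},\qquad s=\frac{z-1+km}{z}.$$
Since $p$ vanishes on $[0,1]$, we have $0\le k\le z$. Hence $0\le s\le1+m$.

Note that $k=\beta(s\lambda-\psi)$. By (4), when $\Delta(\eta)>0$, inequality (3) is equivalent to
$$p(t)(t-z+1)+kt\ \ge\ s\,(t-z)_+. \tag{6}$$

**The range $t\le z$.** For $t<z-1$, (6) holds by the definition of $k$. For $z-1\le t\le z$, its left side is non-negative and its right side is zero.

**The range $t>z$, $t\ge t_1$, including $t=\infty$.** Here $p=1$ and the maximum in (3) is attained at $a=1$. It suffices to prove $g^\psi(1,\eta)\ge s\,g^\lambda(1,\eta)$ at $\eta=0$ and $\eta=1$, since both sides are affine in $\eta$.

At $\eta=0$ this says $k\ge0$. At $\eta=1$ it says $1-\psi\ge s(1-\lambda)$, which rearranges to $k(w-z)\le\beta$. By $p\le U$ and the AM–GM inequality,
$$k(w-z)\le\sup_{0<t'<z-1}\frac{4\beta\,(z-1-t')(w-z)}{(w-1-t')^2}\le\beta.$$

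**The range $z<t<t_1$.** We use the identity
$$z(t-z+1)L(t)-(z-1)(t-z)=\frac{t(2z-t-1)^2}{(t+1)^2}.$$
After multiplication by $z$, (6) becomes
$$z(t-z+1)\big(p(t)-L(t)\big)+\frac{t(2z-t-1)^2}{(t+1)^2}\ \ge\ k\big[m(t-z)-tz\big]. \tag{7}$$
Both terms on the left are non-negative. If $z\le2$, then $k=0$ and we are done. So assume $z>2$, and put $q=z-2$ and $Q=t-2$, with $0<q<Q$.

Using $t<t_1$, and evaluating $W$ at $2$ and $5/2$, gives
$$t+1+2\gamma\sqrt t\ <\ w\ \le\ \min\{3+6\sqrt2\,\gamma,\ \ 3.5+7.4\gamma\}. \tag{8}$$

If $z\le4$, only the first two branches of (5) enter the definition of $k$. Therefore
$$k=\sup_{0<\sigma<q}\frac{\sigma^2(q-\sigma)}{4+8\sigma+5\sigma^2+\sigma^3}\ \le\ \min\Big\{\frac{q^3}{27+32q},\ \frac{q^2}{68}\Big\}. \tag{9}$$
For the first bound, add $27\sigma^2(q-\sigma)\le4q^3$ and $32q\sigma^2(q-\sigma)\le8\sigma q^3$. For the second, use $\sigma(q-\sigma)\le q^2/4$ and note that the denominator exceeds $17\sigma$ by $\sigma(\sigma-1)^2+(7\sigma^2-10\sigma+4)>0$.

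Three cases remain.

*Case 1: $t\le3$.* Now $Q\le1$, and
$$2z-t-1=2q+1-Q\ge\frac{q(1+Q)}{Q}\ge\frac{2q}{\sqrt Q}.$$
Since $t/(t+1)^2\ge3/16$, the left side of (7) is at least $3q^2/(4Q)$.

We also have $Q-q\le Q(1-q)$ and $165q(1-q)\le27+32q$. The latter holds because $133^2<4\cdot165\cdot27$. By (9), the right side of (7) is at most $q^2mQ/165$. So it suffices to show $mQ^2\le123.75$.

Let $r=Q/\gamma$. By (8) and concavity of the square root on $[2,3]$,
$$r<6\sqrt2-2\sqrt{2+Q}\le5.66-0.63Q.$$
Using (8) again,
$$mQ^2\le r(3r+8.49Q)\le(5.66-0.63Q)(16.98+6.6Q)\le96.2+26.7Q<123.$$

*Case 2: $t>3$ and $z\le4$.* Put $\nu=1/\gamma\ge1$ and $\theta=Q-\frac12$. By (8), $m\le\bar m:=7.4\nu+3.5\nu^2$, and $\bar m\ge10.9$. By (9), $k(c-q)\le c^3/459$ for every $c>0$. Since $tz>6$, the right side of (7) is at most
$$(\bar m-10.9)\,k(Q-q)+10.9\,k(\theta-q)\ \le\ 0.017(\nu-1)Q^3+0.008(\nu^2-1)Q^3+0.024\,\theta^3. \tag{10}$$

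Next, (8) gives $0<(w-1-t)/\gamma\le7.4-\theta\nu$. Using $(1-\xi)^{-2}\ge1+2\xi+3\xi^2$ for $0\le\xi<1$,
$$p(t)=U(t)\ge\frac{4t}{(7.4-\theta\nu)^2}\ge t\,(0.073+0.0197\,\theta\nu+0.004\,\theta^2\nu^2).$$
Also $z(t-z+1)\ge t$, and $L(t)\le(t-1)/8$ because $(t-3)^2\ge0$. So the left side of (7) is at least
$$0.0197(\nu-1)t^2\theta+0.004(\nu^2-1)t^2\theta^2+t\Big[t(0.073+0.0197\theta+0.004\theta^2)-\frac{t-1}8\Big]. \tag{11}$$

We compare (11) and (10) term by term. Since $Q>1$,
$$t^2\theta=Q^3+3.5Q^2+2Q-2\ge Q^3,\qquad t^2\theta^2\ge8Q\cdot\frac{Q^2}{4}=2Q^3.$$
This handles the first two terms. With $\zeta=t-3>0$, the third term of (11) is
$$(3+\zeta)(0.00155+0.02995\zeta+0.0357\zeta^2+0.004\zeta^3).$$
Coefficient by coefficient, this dominates $0.024\theta^3=0.003+0.018\zeta+0.036\zeta^2+0.024\zeta^3$.

*Case 3: $z>4$.* Then $t>4$, and (8) gives
$$t-4<3.4\gamma-1.5\le2\gamma^2,\qquad (m-4)\gamma^2\le3.5+7.4\gamma-4\gamma^2\le7.$$
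Hence
$$m(t-z)-tz\le m(t-4)-4t=(m-4)(t-4)-16\le-2,$$
and the right side of (7) is non-positive. $\square$

## Appendix C. Proof of Theorem 5.1

**The total weight is a supermartingale.** With the weights at the start of round $i$, define
$$\Phi(a,y)=\sum\rho V\big[s(\lambda)g^\lambda(h(x_i),y)-g^{\psi(\lambda)}(a,y)\big].$$
This function is affine in each argument, and (3) gives $\Phi(p(\eta),\eta)\le0$ for every $\eta$. By the minimax theorem, some $a\in[0,1]$ satisfies both $\Phi(a,0)\le0$ and $\Phi(a,1)\le0$.

We have
$$\Phi(a,0)=\alpha\sum\rho V\big[a\psi(\lambda)-s(\lambda)\lambda h(x_i)\big],$$
so $a_i$ is the largest $a\in[0,1]$ with $\Phi(a,0)\le0$. Since $\Phi(a,1)$ is non-increasing in $a$, the choice $a_i$ satisfies both inequalities.

The conditional expected change in the total weight is thus $\Phi(a_i,y_i)/B\le0$. The weights stay positive because $|\rho Z_i/B|\le1/2$, and their initial sum is $\sum_\rho\rho\le1$. By Ville's maximal inequality, with probability at least $1-\delta$ no weight ever exceeds $1/\delta$. We work on this event.

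**From weights to scores.** Let $D_h$ and $\widehat D$ be the denominators of $M(h)$ and $\widehat M$. Since $|g^\lambda|\le d\le1$,
$$\sum_iZ_i^2\le B\big(s(\lambda)D_h+\widehat D\big).$$
Using $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, every triple satisfies
$$\sum_iZ_i\le\rho\big(s(\lambda)D_h+\widehat D\big)+\frac B\rho\ln\frac{N}{\rho^2\delta}.$$
By (2), this reads
$$s(\lambda)D_h\big(M(h)-\lambda-\rho\big)-\widehat D\big(\widehat M-\psi(\lambda)+\rho\big)\le\frac B\rho\ln\frac N{\rho^2\delta}. \tag{12}$$

**Choice of the triple.** Let $\rho_0=\sqrt{\ln(NP/\delta)/P}\ge P^{-1/2}$. If $\rho_0>1/2$, the theorem is trivial. Otherwise the algorithm uses some $\rho\in[\rho_0,2\rho_0)$, and for it $\ln(N/(\rho^2\delta))\le\rho_0^2P$.

If $M^*<2\rho$, then $\psi(M^*)\le8\rho_0$ and the theorem is again trivial. Otherwise take a best hypothesis $h$ and a grid point $\lambda\in[M^*-2\rho,\,M^*-\rho]$. The first term of (12) is then non-negative. Since $\widehat D\ge\beta P$,
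$$\widehat M\ge\psi(\lambda)-\rho-\frac{B\rho_0}{\beta}\ge\psi(M^*)-\Big(10+\frac B\beta\Big)\rho_0.\qquad\square$$

## Appendix D. Proofs for Section 6

There are three inputs $\mathsf A,\mathsf B,\mathsf C$. Hypothesis $h_1$ predicts 1 on $\{\mathsf A,\mathsf C\}$, and $h_2$ predicts 1 only on $\mathsf C$.

Fix constants $u,\kappa\in(0,1)$ and $e,f>\beta u$. Choose $\eta_{\mathsf A}$ and $\eta_{\mathsf B}$ with indices $u$ and $\kappa$. The first phase consists of $n=\lfloor cT\rfloor$ copies of $\mathsf A$ with independent Bernoulli$(\eta_{\mathsf A})$ labels. Let $\pi$ be the fraction of these rounds in which the learner predicts 1, and let $K=n\Delta(\eta_{\mathsf A})$. The adversary then selects one of two continuations:

- **Down:** $\lfloor K(e-\beta u)/(\beta\eta_{\mathsf B})\rfloor$ copies of $\mathsf B$ with independent Bernoulli$(\eta_{\mathsf B})$ labels.
- **Up:** $\lfloor K(f-\beta u)\rfloor$ copies of $\mathsf C$ with label 1.

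The constant $c>0$ is small enough for either continuation to fit in $T$ rounds. The remaining rounds present $\mathsf B$ with label 0.

**Lemma D.1.** *With probability $1-o(1)$, uniformly over learners, $P=\Omega(T)$ and the following hold up to additive $o(1)$ terms:*
$$\text{Down:}\qquad M^*\ge\frac u{1+e},\qquad \widehat M\le\max\Big\{\frac{\pi u}{\pi+e},\ \kappa\Big\};$$
$$\text{Up:}\qquad M^*\ge1-\frac{\beta u}f,\qquad\widehat M\le1-\frac{\pi(1-u)+\beta u}{\pi+f}.$$

*Proof.* Consider a block of $n'$ Bernoulli$(\eta)$ labels in which a predictor says 1 exactly $j$ times. Apply Azuma's inequality to $\sum(y_i-\eta)$ and $\sum\hat y_i(y_i-\eta)$. With probability $1-o(1)$, the block adds $j\eta+o(T)$ to the numerator and $\beta\eta n'+j\Delta(\eta)+o(T)$ to the denominator. The first phase also yields $\Omega(T)$ positives, so these errors change scores by $o(1)$.

In units of $K$, the first phase contributes the numerator–denominator pair $(\pi u,\ \pi+\beta u)$.

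Down adds $(\kappa r,\ e-\beta u+r)$ for some $r\ge0$. The resulting ratio $(\pi u+\kappa r)/(\pi+e+r)$ is at most the stated maximum. For $h_1$, we have $\pi=1$ and $r=0$.

In Up, the score is largest when every prediction is 1, which adds $(f-\beta u,\ f-\beta u)$. Hypothesis $h_2$ does this and has $\pi=0$.

The remaining rounds leave the scores of $h_1$ and $h_2$ unchanged and cannot raise the learner's. $\square$

### Proof of Theorem 6.1

Write $\varepsilon=\varepsilon_\beta$, and set
$$u=t^*\varepsilon,\qquad v=1-u-\varepsilon>0,\qquad e=\frac{u-\varepsilon}{u+\varepsilon},\qquad f=\frac{2\beta u}v,\qquad 0<\kappa\le\frac{u-\varepsilon}2.$$
Clearly $f>\beta u$. Also $e>\beta u$, because (1) gives
$$w(e-\beta u)=(1-\beta)t^*+2\sqrt{\beta t^*}-1\ge2\sqrt\beta-\beta>0.$$
The equality $L(t^*)=U(t^*)$ says that $e^2=4\beta\varepsilon u/v^2$. Call this common value $\pi^*$, and define
$$R_-(\pi)=\frac u{1+e}-\frac{\pi u}{\pi+e},\qquad R_+(\pi)=\frac{\pi(1-u)+\beta u}{\pi+f}-\frac{\beta u}f.$$
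Their derivatives are
$$R_-'(\pi)=-\frac{ue}{(\pi+e)^2}<0,\qquad R_+'(\pi)=\frac{(1-u)f-\beta u}{(\pi+f)^2}>0.$$
Substituting $\pi^*$, and using $1-u=v+\varepsilon$,
$$R_-(\pi^*)=\frac{u+\varepsilon}2-\frac{u-\varepsilon}2=\varepsilon,\qquad R_+(\pi^*)=\frac{(v+2\varepsilon)^2}{2(v+2\varepsilon)}-\frac v2=\varepsilon.$$
The adversary chooses Down if $\pi\le\pi^*$ and Up otherwise. By Lemma D.1 and the choice of $\kappa$, the regret is at least $\varepsilon-o(1)$ in both cases.

Now suppose $\beta\ge1/2$. On $(1,2]$,
$$W'(t)=1+\sqrt\beta\,\frac{t^2-4t-1}{\sqrt t\,(t-1)^2}\le1-2\sqrt{2\beta}<0.$$
So $t^*>2$, and $f/e=\sqrt{\beta t^*}>1$.

Choose $\omega\in(0,1)$ so that $R=\omega R_-+(1-\omega)R_+$ satisfies $R'(\pi^*)=0$. Since $f>e$, the ratio $(\pi+e)/(\pi+f)$ increases with $\pi$, and hence so does $(\pi+e)^2R'(\pi)$. Thus $R$ is minimized at $\pi^*$, where it equals $\varepsilon$.

An oblivious adversary that chooses Down with probability $\omega$ therefore forces expected regret at least $\varepsilon-\kappa-o(1)$. Letting $\kappa$ tend to zero slowly enough completes the proof. $\square$

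### Proof of Theorem 6.2

Let $\psi_0=\psi(\lambda_0)$, fix $\lambda_1\in(\lambda_0,1)$, and put $C=\beta/(1-\lambda_1)$. Set
$$u=3\lambda,\qquad e=1,\qquad f=Cu,\qquad\pi_0=\frac{4Cu}{\psi_0},\qquad\kappa=\pi_0u,$$
with $\lambda>0$ small enough that $u\le\psi_0/4$ and $\kappa<1$.

If $\pi>\pi_0$, the adversary chooses Up. By Lemma D.1, up to $o(1)$, we have $M^*\ge\lambda_1$ and $\widehat M\le u+f/\pi\le\psi_0/2$. This violates the guarantee by a constant.

If $\pi\le\pi_0$, the adversary chooses Down. Up to $o(1)$, we have $M^*\ge3\lambda/2$ and $\widehat M\le\pi_0u=36C\lambda^2/\psi_0$.

If $\psi(\lambda)$ exceeded $36C\lambda^2/\psi_0$, both branches would violate the guarantee by a constant, contradicting attainability. $\square$

### Proof of Corollary 6.3

Let $h$ predict 1 with probability $p(\eta(x))$, where $\eta(x)=\Pr[y=1\mid x]$ and $p$ is given by (5). Given $G$ and $h'$, put $\lambda=M_G(h')$. Integrating (3) over $G$,
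$$\mathbb E\big[1_G\,g^{\psi(\lambda)}(h(x),y)\big]\ \ge\ s(\lambda)\,\mathbb E\big[1_G\,g^\lambda(h'(x),y)\big]=0.$$
Hence $M_G(h)\ge\psi(\lambda)\ge\lambda-\varepsilon_\beta$.

For sharpness, give $\mathsf A,\mathsf B,\mathsf C$ the label probabilities $\eta_{\mathsf A},\eta_{\mathsf B},1$ from the proof of Theorem 6.1. Give them masses proportional to the unrounded lengths of the first phase, Down and Up. Let $\pi$ be the probability that a classifier predicts 1 on $\mathsf A$. The bounds of Lemma D.1 then hold without error terms on the groups $\{\mathsf A,\mathsf B\}$ and $\{\mathsf A,\mathsf C\}$. The classifier loses at least $\varepsilon_\beta$ on the first group if $\pi\le\pi^*$, and on the second otherwise. $\square$
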